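# Solving Many Convex Inequalities with a Slater Point in $\tilde O(\sqrt n\,\log\kappa)$ Passes with a Randomized Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $m$ Lipschitz convex inequalities in $R^n$, accessible only through values and subgradients, that have a Slater point and a known bound $\kappa\ge n$ on their condition number. We give a randomized method that finds an exactly feasible point after an expected number of
$$O\big(m\sqrt n\,\log\kappa\,\log(n\log\kappa)\big)+(n\log\kappa)^{O(1)}$$
evaluations of single constraints. When $m$ exceeds a fixed polynomial in $n\log\kappa$, this amounts to about $\sqrt n\log\kappa$ passes over the constraints. The bounds for cutting-plane methods and for Clarkson's method are at least linear in $n$. We also prove a lower bound for all randomized methods and all controls. For $m$ a sufficiently large polynomial in $n$ and $n\le\kappa\le e^{\sqrt n}$, the two bounds agree within a factor $O(\log^2n)$.

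**Keywords.** Convex feasibility problem, finite convergence, control sequences, working set, oracle complexity, maximum entropy, log-concave sampling.

## 1 Introduction

Let $g_i:R^n\to R$, $i\in\mathcal M:=\{1,2,\dots,m\}$, be convex functions. The *convex feasibility problem* (CFP) asks for a point of
$$Q:=\{x\in R^n\mid g_i(x)\le0\text{ for all }i\in\mathcal M\}.\tag{1}$$
A sequential method examines one constraint at a time, in an order called its *control*.

Under Slater's condition such a method can reach $Q$ in finitely many steps. De Pierro and Iusem [11] proved this for modified subgradient projections with almost cyclic control. Censor, Chen and Pajoohesh [7] asked whether every repetitive control is admissible. Kolobov, Reich and Zalas [17] showed that the answer is negative, and that it becomes positive after a small change in the method. The reason for the question in [7] was speed. Controls that return often to a few constraints, and seldom to all the others, had proved faster in experiments [8, 14]. This leaves a quantitative problem: *how many passes over the constraints does the best control need?*

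Let $\kappa$ be the condition number defined in Section 2. Cyclic subgradient projections with a fixed perturbation need $O(\kappa^2)$ passes. Carmon, Jambulapati, Jin and Sidford [6] reduced this, for large $m$, to $\kappa^{2/3}$ up to logarithms, and proved this optimal in sufficiently high dimension; see also [2]. For ill-conditioned problems there are cutting-plane methods, with $O(n\log\kappa)$ passes [21], and Clarkson's sampling method, with $O(n)$ passes [9]. For *linear* inequalities, the interior-point method of Lee and Sidford [18] needs about $\sqrt n$ iterations, up to logarithms, but it works with the explicit constraint matrix. We know of no earlier bound for general nonsmooth constraints that is polylogarithmic in $\kappa$ and sublinear in $n$.

We show that about $\sqrt n\log\kappa$ passes suffice for arbitrary Lipschitz convex constraints, apart from $(n\log\kappa)^{O(1)}$ further evaluations (Theorem 15). We also show that no randomized method does substantially better when $m$ is polynomial in $n$ and $n\le\kappa\le e^{\sqrt n}$ (Theorem 16). Together with [6], this determines the number of passes as
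$$\min\{\kappa^{2/3},\ \sqrt n\log\kappa\}$$
up to powers of $\log n$, whenever $m$ is a sufficiently large polynomial in $n$ and $1000\le\kappa\le e^{\sqrt n}$ (Corollary 17).

Our method moves a log-concave distribution instead of a point. A convex set that contains three quarters of such a distribution contains its barycenter. Testing a constraint at a few random points can therefore certify it in advance, at the barycenters of all nearby log-concave distributions. Constraints that fail the test enter a working set, where they penalize *only the barycenter*. They are detected before they affect the distribution, so admitting them does not disturb it. A separate random sample of constraints restricts the *support* of the distribution, and this keeps the working set small.

Several ingredients come from earlier work. Schedules with about $\sqrt n$ log-concave distributions are due to Kalai and Vempala [16], and their connection with interior-point methods appears in [1, 4]. Lemma 12 is an entropy analogue of Clarkson's sampling lemma [9]. Lemmas 9 and 13 use Csiszár's entropy projection and conditioning arguments [10]. Making one pass serve a whole neighborhood is the strategy of [6], and log-concave samples are used in [15] to select important terms from a sum of norms. The lower bound uses random orthogonal chains as in [22], hides their links among the constraints as in [6], and adapts the idea of a wall from [5].

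Our results concern the number of evaluations. The method is not a projection method, it needs the constants of Condition 1 as input, and the additive polynomial has high degree. We make no claim of practical efficiency.

## 2 Control sequences and their cost

We denote by $B(x,a)$ the closed Euclidean ball with center $x$ and radius $a$. Logarithms are natural, and $n\ge3$ throughout.

**Condition 1** *Quantitative Slater condition: A point $x^0$ and positive numbers $L,R,\hat\varepsilon$ are given. Every $g_i$ is $L$-Lipschitz, and there is an unknown point $z\in B(x^0,R)$ with $g_i(z)\le-\hat\varepsilon$ for all $i\in\mathcal M$. The* condition number *is $\kappa:=LR/\hat\varepsilon$.*

**Definition 2** *An* evaluation *takes a pair $(i,x)$ and returns $g_i(x)$ and a subgradient of $g_i$ at $x$. The choice of subgradients is part of the problem instance. A* method *makes evaluations $(i(t),x^t)$, $t=1,2,\dots$, each chosen from the earlier answers and from its own random choices, and then returns a point. Its* control *is the sequence $\{i(t)\}$. A* pass *is a cost of $m$ evaluations.*

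*We denote by $N(m,n,\kappa)$ the least $N$ such that some method, on every instance satisfying Condition 1, makes at most $N$ evaluations and returns a point of $Q$ with probability at least $3/4$.*

The following controls illustrate the definition. The last two concentrate their effort on a *working set* of indices.

**Example 3** ***Cyclic control:*** *The constraints are scanned in a fixed order, and the point is updated when one of them is violated. Each update may cost a whole pass.*

**Example 4** ***List control*** *[8, 14]: The method cycles through a list of indices and deletes each index whose constraint is found satisfied. An empty list is refilled with $\mathcal M$.*

**Example 5** ***Clarkson's control*** *[9]: The method solves a subproblem formed by the working set and a random sample. It then makes a pass and adds the violated constraints to the working set, provided that there are few of them.*

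## 3 Finite convergence of the barycenter method with a working-set control

In this section Condition 1 holds with $\kappa\ge n$. After translation and scaling, $x^0=0$, $L=R=1$ and $\hat\varepsilon=1/\kappa$. Put
$$\varepsilon:=\frac1{2\kappa},\qquad f_i:=g_i+\varepsilon .$$
Then $f_i(z)\le-\varepsilon$. Hence $f_i\le0$ on $B(z,\varepsilon)$, and $f_i\le3$ on $B(0,2)$.

For $S,P\subseteq\mathcal M$ and $\rho\ge0$ define
$$K_S:=\{x\in B(0,2)\mid f_i(x)\le0\text{ for all }i\in S\},$$
$$G_P(x):=\max\big(\{0\}\cup\{f_i(x)\mid i\in P\}\big),\qquad h(x):=\frac\rho2\,G_P(x)^2 .\tag{2}$$
The set $K_S$ contains $B(z,\varepsilon)$. The function $h$ is convex, and its subgradients at points of $B(0,2)$ have norm at most $3\rho$. Since $G_P(z)=0$,
$$h\big((x+z)/2\big)\le h(x)/4 .\tag{3}$$

Let $\gamma:=1/(6\sqrt n)$. Put $\rho_0:=0$ and $\rho_k:=(1+\gamma)^{k-1}/200$ for $k\ge1$, and let $T$ be the first index with $\rho_T\ge400n\kappa^2$. Let $r$ be the least positive integer such that
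$$r\ge1250\big(1+n\log(1+24r\rho_T)\big).\tag{4}$$
Then $T=O(\sqrt n\log\kappa)$ and $r=O(n\log\kappa)$. Finally, put
$$q:=\lceil1250\log(100mT)\rceil,\qquad W:=340\,T\sqrt m\;n\log(4\kappa).$$

For $w=(w^1,\dots,w^r)\in(K_S)^r$, let $\bar w$ be the mean of its $r$ components. Let $\pi(S,P,\rho)$ be the probability distribution on $(K_S)^r$ with density proportional to
$$e^{-U(w)},\qquad U(w):=r\,h(\bar w),\tag{5}$$
and let $\nu(S,P,\rho)$ be the distribution of $w^1$. Both involve only the constraints in $S\cup P$.

**Algorithm 6** ***The barycenter method with a working-set control.***

***Initialization:*** *Choose $j$ uniformly from $\{0,1,\dots,\lceil\sqrt m\,\rceil-1\}$. Let $S$ consist of $j$ indices drawn independently and uniformly from $\mathcal M$. Set $P_0:=\emptyset$.*

***Iterative Step:*** *For $k=0,1,\dots,T-1$, draw $q$ independent points from $\nu(S,P_k,\rho_k)$ and evaluate all $m$ constraints at them. Set*
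$$P_{k+1}:=P_k\cup\{i\in\mathcal M\mid f_i>0\text{ at }q/10\text{ or more of these points}\}.$$
*If $|P_{k+1}|>W$, stop and report failure.*

***Output:*** *Draw $1000n$ independent samples $w$ from $\pi(S,P_T,\rho_T)$. Return the average $\hat x$ of their means $\bar w$.*

We first analyze the algorithm with exact samples. Lemma 14 provides approximate ones.

We write $\mathrm{KL}$ for relative entropy and $d_{TV}$ for total variation distance, so that Pinsker's inequality reads $2d_{TV}^2\le\mathrm{KL}$. Linear images of log-concave distributions are log-concave, by Prékopa's theorem. We also use the following known results.

**Fact 7**

*(a) [20] A real log-concave random variable $\xi$ with mean $0$ and variance $1$ has density at most $1$, and $\Pr(\xi\ge0)\ge1/e$.*

*(b) [21] The ellipsoid method minimizes a convex $1$-Lipschitz function over the unit ball of $R^n$, to accuracy $\delta\le1/2$, using $O(n^2\log(1/\delta))$ values and subgradients.*

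*(c) [12, 13, 19] Let a convex body $C\subset R^d$ be given by a membership oracle and by $a,r_1,r_2$ with $B(a,r_1)\subseteq C\subseteq B(a,r_2)$. One can draw a point whose distribution is within $\beta$ of the uniform distribution on $C$ in total variation. The number of oracle calls is polynomial in $d$, $\log(r_2/r_1)$ and $\log(1/\beta)$.*

**Lemma 8** *Let $\mu$ have a log-concave density on $R^n$, with barycenter $y$ and covariance matrix $\Sigma$. A closed convex set $C$ with $\mu(C)\ge3/4$ contains every $x$ with $\langle x-y,\Sigma^{-1}(x-y)\rangle\le1/81$. In particular, $y\in C$.*

**Proof.** Suppose that such an $x$ is not in $C$. Choose $a$ with $\langle a,\Sigma a\rangle=1$ and $\langle a,c\rangle<\langle a,x\rangle$ for all $c\in C$. By the Cauchy–Schwarz inequality, $\langle a,x-y\rangle\le1/9$. Apply Fact 7(a) to $\xi=\langle a,X-y\rangle$, where $X$ has distribution $\mu$. This gives $\mu(C)\le\Pr(\xi<1/9)\le1-1/e+1/9<3/4$, a contradiction. ■

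The algorithm follows a path of distributions that we now define. For a probability density $\varphi$ on $K_S$ with barycenter $b(\varphi)$, put
$$F_{P,\rho}(\varphi):=\int\varphi\log\varphi+h(b(\varphi)).$$
Let $V(S,P,\rho)$ be the infimum of $F_{P,\rho}$ over these densities. We identify distributions with their densities.

**Lemma 9** *The infimum is attained at a unique density $\mu=\mu(S,P,\rho)$. This density is proportional to $e^{\langle\theta,x\rangle}$ on $K_S$, where $-\theta\in\partial h(y)$ and $y:=b(\mu)$. Moreover, $h(y)\le n$, and every density $\varphi$ on $K_S$ satisfies*
$$F_{P,\rho}(\varphi)\ge V(S,P,\rho)+\mathrm{KL}(\varphi\|\mu).\tag{6}$$

**Proof.** Let $\Lambda(\theta):=\log\int_{K_S}e^{\langle\theta,x\rangle}dx$, and let $h^*$ be the Fenchel conjugate of $h$. The convex function $\Lambda(\theta)+h^*(-\theta)$ is lower semicontinuous and finite at $0$. It is at least $\Lambda(\theta)-\langle\theta,z\rangle$, which tends to infinity with $\|\theta\|$ because $z$ is an interior point of $K_S$. So it has a minimizer $\theta$.

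Let $\mu$ be proportional to $e^{\langle\theta,x\rangle}$ on $K_S$. Its barycenter is $y=\nabla\Lambda(\theta)$. Optimality gives $y\in\partial h^*(-\theta)$, that is, $-\theta\in\partial h(y)$. Hence
$$E(x):=h(x)-h(y)+\langle\theta,x-y\rangle\ge0\quad\text{for all }x.\tag{7}$$
Substituting $\log\mu(x)=\langle\theta,x\rangle-\Lambda(\theta)$, we find
$$F_{P,\rho}(\varphi)-F_{P,\rho}(\mu)=\mathrm{KL}(\varphi\|\mu)+E(b(\varphi)).$$
This proves minimality, uniqueness and (6).

Now take for $\varphi$ the image of $\mu$ under $x\mapsto(x+z)/2$. The integral term increases by $n\log2$, so minimality and (3) give $\frac34h(y)\le n\log2$. Thus $h(y)\le n$. ■

**Remark 10** *Fix $S$, and call $P$* sufficient for $\rho$ *if $V(S,P,\rho)=V(S,\mathcal M,\rho)$. Since $F_{P,\rho}$ is nondecreasing in $P$, the following hold.*

*(a) Every superset of a sufficient set is sufficient.*

*(b) If $P$ is sufficient, then $\mu(S,\mathcal M,\rho)$ minimizes $F_{P,\rho}$, and hence equals $\mu(S,P,\rho)$.*

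*(c) If the barycenter of $\mu(S,P,\rho)$ satisfies $f_i\le0$ for all $i\notin P$, then $P$ is sufficient. Indeed, $F_{P,\rho}$ and $F_{\mathcal M,\rho}$ then agree at $\mu(S,P,\rho)$.*

The next lemma is the source of the factor $\sqrt n$.

**Lemma 11** *For all $S$, $P$ and $k\ge0$,*
$$d_{TV}\big(\mu(S,P,\rho_k),\ \mu(S,P,\rho_{k+1})\big)\le0.06 .$$

**Proof.** Let unprimed symbols refer to $\rho_k$ and primed symbols to $\rho_{k+1}$. Put $a:=G_P(y)$ and $a':=G_P(y')$. By Lemma 9, $-\theta=\rho as$ and $-\theta'=\rho'a's'$ for some $s\in\partial G_P(y)$ and $s'\in\partial G_P(y')$. The subgradient inequality gives
$$\mathrm{KL}(\mu'\|\mu)+\mathrm{KL}(\mu\|\mu')=\langle\theta'-\theta,\,y'-y\rangle\le(a-a')(\rho'a'-\rho a).$$
If $k=0$, the right-hand side is at most $\rho_1a^2/4\le9/800<1/72$. If $k\ge1$, put $\Delta:=a-a'$. The right-hand side then equals
$$\gamma\rho a\Delta-\rho'\Delta^2\le\frac{\gamma^2\rho a^2}4=\frac{\gamma^2h(y)}2\le\frac{\gamma^2n}2=\frac1{72}.$$
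In both cases Pinsker's inequality yields $4d_{TV}^2\le1/72$, so $d_{TV}<0.06$. ■

Next we show that few constraints cut off a noticeable part of a distribution on the path.

**Lemma 12** *Let $S$ be chosen as in Algorithm 6. For every fixed $\rho\ge0$,*
$$\mathbb E\sum_{i\in\mathcal M}\mu(S,\mathcal M,\rho)\{f_i>0\}\le\sqrt m\;n\log(4\kappa).$$

**Proof.** Write $V(S)$ and $\mu_S$ for $V(S,\mathcal M,\rho)$ and $\mu(S,\mathcal M,\rho)$. Every density on $B(0,2)$ has $\int\varphi\log\varphi\ge-\log\operatorname{vol}B(0,2)$. The uniform density on $B(z,\varepsilon)$ is admissible for every $S$, and $h(z)=0$. Therefore all values $V(S)$ lie in one interval of length $n\log(2/\varepsilon)=n\log(4\kappa)$.

The density $\mu_{S\cup\{i\}}$ is supported in $K_S\cap\{f_i\le0\}$. By (6),
$$V(S\cup\{i\})-V(S)\ge\mathrm{KL}(\mu_{S\cup\{i\}}\|\mu_S)\ge-\log\mu_S\{f_i\le0\}\ge\mu_S\{f_i>0\}.$$
Let $S_j$ consist of the first $j$ terms of an independent uniform sequence in $\mathcal M$. Then
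$$\mathbb E\,V(S_{j+1})-\mathbb E\,V(S_j)\ge\frac1m\,\mathbb E\sum_{i\in\mathcal M}\mu_{S_j}\{f_i>0\}.$$
Average over $j=0,\dots,\lceil\sqrt m\,\rceil-1$. The left-hand sides telescope, and the claim follows. ■

The following lemma connects the path with the distributions that the algorithm samples.

**Lemma 13** *For all $S$, $P$ and $0\le\rho\le\rho_T$:*

*(a) $d_{TV}\big(\nu(S,P,\rho),\ \mu(S,P,\rho)\big)\le0.02$.*

*(b) Under $\pi(S,P,\rho)$ we have $\mathbb E\,e^{3U/4}\le2^{rn}$ and $\mathbb E\,h(\bar w)\le n$.*

**Proof.** (a) By (5) and (7), the density of $\pi$ with respect to the product measure $\mu^r$ is
$$e^{-rE(\bar w)}/Z\le1/Z,\qquad\text{where }Z:=\int e^{-rE(\bar w)}\,d\mu^r .$$
Relative entropy with respect to a product measure is superadditive, and all $r$ marginals of $\pi$ equal $\nu$. Thus
$$r\,\mathrm{KL}(\nu\|\mu)\le\mathrm{KL}(\pi\|\mu^r)\le\log(1/Z).\tag{8}$$

To bound $Z$, let $p$ be the density of $\bar w$ under $\mu^r$. It is log-concave, is supported in $K_S$, and has barycenter $y$. Put $\alpha:=1/(1+24r\rho_T)$ and $A:=(1-\alpha)y+\alpha K_S$. Log-concavity and Jensen's inequality give
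$$\int_Ap\ \ge\ \alpha^n\int p(y)^{1-\alpha}p(x)^\alpha\,dx\ \ge\ \alpha^n\exp\Big((1-\alpha)\big(\log p(y)-\textstyle\int p\log p\big)\Big)\ \ge\ \alpha^n .$$
The last step is Jensen's inequality for the concave function $\log p$.

For $x\in A$ we have $\|x-y\|\le4\alpha$, so $rE(x)\le6r\rho\|x-y\|\le1$. Hence $Z\ge\alpha^n/e$. Now (8) and (4) give $\mathrm{KL}(\nu\|\mu)\le1/1250$, and Pinsker's inequality proves (a).

(b) The map $w\mapsto(w+(z,\dots,z))/2$ sends $(K_S)^r$ into itself. By (3), $\int e^{-U}\ge2^{-rn}\int e^{-U/4}$, which is the first inequality. Jensen's inequality then gives $\mathbb E\,U\le\frac43rn\log2\le rn$, which is the second. ■

**Lemma 14** *Let $0<\beta<1/2$. A sample within $\beta$ of $\pi(S,P,\rho)$ in total variation can be drawn with at most $|S|+|P|$ times a polynomial in $n$, $\log\kappa$ and $\log(1/\beta)$ evaluations.*

**Proof.** By Fact 7(b), find $a\in B(0,1)$ with $f_i(a)\le-\varepsilon/2$ for all $i\in S\cup P$. Put $u:=2(rn+\log(1/\beta))$ and $\ell:=\lceil u^2\rceil$. By Lemma 13(b), $\pi\{U>u\}\le\beta/2$. Consider the convex body
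$$C:=\big\{(w,v)\ \big|\ w\in(K_S)^r,\ U(w)\le u,\ v\in[0,\,1-U(w)/\ell]^\ell\big\}.$$
It contains the ball of radius $\varepsilon/2$ about $(a,\dots,a,\frac12,\dots,\frac12)$, and it lies in the concentric ball of radius $\sqrt{9r+\ell}$. A membership test costs at most $r|S|+|P|$ evaluations.

If $(w,v)$ is uniform in $C$, then $w$ has density proportional to $(1-U/\ell)^\ell$ on $\{U\le u\}$. Accept $w$ with probability $e^{-1-U}(1-U/\ell)^{-\ell}$. This number lies in $[1/e,1]$, because
$$U\le-\ell\log(1-U/\ell)\le U+U^2/\ell\le U+1 .$$
An accepted point has the distribution $\pi$ conditioned on $\{U\le u\}$. It suffices to make $O(\log(1/\beta))$ trials, using Fact 7(c) with total error at most $\beta/4$. ■

We can now prove the finite convergence theorem.

**Theorem 15** *There is an absolute constant $C$ such that, for all $m\ge1$ and $\kappa\ge n\ge3$,*
$$N(m,n,\kappa)\le C\,m\sqrt n\,\log\kappa\,\log(n\log\kappa)+(n\log\kappa)^C .\tag{9}$$
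*Under Condition 1 there is also a method that stops at a point of $Q$ with probability one, and whose expected number of evaluations satisfies the same bound.*

**Proof.** Consider Algorithm 6, at first with exact samples. Put
$$\mu_k:=\mu(S,\mathcal M,\rho_k),\qquad p_{ki}:=\mu_k\{f_i>0\},\qquad\nu_k:=\nu(S,P_k,\rho_k).$$
The numbers $p_{ki}$ depend on the random choices only through $S$. We use two events.

The first event is that at most $W$ pairs $(k,i)$ with $k<T$ satisfy $p_{ki}\ge0.06$. By Lemma 12 and Markov's inequality, it fails with probability at most $0.05$.

The second event is that, in every step $k$ that is carried out and for every $i$, the observed frequency of $f_i>0$ is within $0.02$ of $\nu_k\{f_i>0\}$. By Hoeffding's inequality, applied conditionally on the past, it fails with probability at most $2mTe^{-q/1250}\le0.02$.

Assume that both events occur.

*The working sets are sufficient and small.* We show by induction that the algorithm does not report failure and that $P_k$ is sufficient for $\rho_k$. Every set is sufficient for $\rho_0=0$.

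Suppose that $P_k$ is sufficient for $\rho_k$. By Remark 10(b) and Lemma 13(a), $d_{TV}(\nu_k,\mu_k)\le0.02$. Each observed frequency is therefore within $0.04$ of $p_{ki}$, so
$$p_{ki}\ge0.06\ \text{ for }i\in P_{k+1}\setminus P_k,\qquad p_{ki}\le0.14\ \text{ for }i\notin P_{k+1}.$$
The first inequality, together with its counterparts at earlier steps, gives $|P_{k+1}|\le W$.

By Remark 10(a,b), enlarging the working set leaves the minimizer unchanged: $\mu(S,P_{k+1},\rho_k)=\mu_k$. Lemma 11, applied with $P=P_{k+1}$, now gives
$$\mu(S,P_{k+1},\rho_{k+1})\{f_i>0\}\le0.2\quad\text{for all }i\notin P_{k+1}.\tag{10}$$
By Lemma 8, the barycenter of this distribution satisfies $f_i\le0$ for all $i\notin P_{k+1}$. By Remark 10(c), $P_{k+1}$ is sufficient for $\rho_{k+1}$. This completes the induction.

*The output is feasible.* Let $y$ and $\Sigma$ be the barycenter and covariance matrix of the log-concave distribution $\nu_T$. By (10) and Lemma 13(a), $\nu_T\{f_i\le0\}\ge0.78$ for all $i\notin P_T$.

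Under $\pi(S,P_T,\rho_T)$ the vector $\bar w$ is an average of vectors with distribution $\nu_T$. It therefore has mean $y$ and covariance at most $\Sigma$. Consequently
$$\mathbb E\,\langle\hat x-y,\Sigma^{-1}(\hat x-y)\rangle\le\frac n{1000n}.$$
By Markov's inequality and Lemma 8, $f_i(\hat x)\le0$ for all $i\notin P_T$, except with probability at most $0.081$.

For the remaining constraints, convexity and Lemma 13(b) give
$$\mathbb E\,G_{P_T}(\hat x)^2\le2n/\rho_T\le0.02\,\varepsilon^2 .$$
So $f_i(\hat x)\le\varepsilon$ for all $i\in P_T$, except with probability at most $0.02$. When both conclusions hold, $\hat x\in Q$.

Now draw all samples by Lemma 14, with $\beta:=0.02/(qT+1000n)$. This run can be coupled with the exact run so that they differ with probability at most $0.02$. The total probability of failure is at most $0.05+0.02+0.081+0.02+0.02<1/4$.

*The cost.* Put $X:=n\log\kappa$. The tests in the iterative steps use $mqT=O(mT\log(mX))$ evaluations. Every sample is drawn with $|S|+|P_k|\le\sqrt m\,X^{O(1)}$. Hence all the sampling costs at most
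$$\sqrt m\,\big(X\log(2m)\big)^{O(1)}\le m^{3/4}X^{C_1}$$
evaluations, where $C_1$ is an absolute constant.

Put $m_0:=\lceil X^{4C_1}\rceil$. If $m\le m_0$, the whole cost is $X^{O(1)}$. If $m>m_0$, split $\mathcal M$ into $m_0$ nonempty groups of size at most $2m/m_0$, and replace each group by the maximum of its functions. This preserves $Q$ and Condition 1. Algorithm 6 then uses $O(m_0T\log X)$ evaluations of groups, hence $O(mT\log X)$ evaluations of the original constraints. This proves (9).

Finally, test the output with one more pass and restart after a failure. The expected number of runs is at most $4/3$. ■

## 4 A lower bound for all controls

The hard instances consist of a chain of linear inequalities, each placed in a random constraint. All constraints also contain the distance to one convex body. This distance masks the later links until the earlier ones have been found. The coordinates of the solution decay geometrically along the chain, which produces the factor $\log\kappa$.

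**Theorem 16** *Let the integer $J\ge1$ and the number $\eta$ satisfy*
$$\eta\ge4\sqrt{\frac{\log(mn)}n},\qquad\eta^2J\le\frac1{16},\qquad\kappa\ge4\eta^{-3/2}e^{6\eta J}.\tag{11}$$
*Then $N(m,n,\kappa)>mJ/40$. In particular, for $\kappa\ge n$,*
$$N(m,n,\kappa)\ge\frac m{40}\left\lfloor\min\left\{\frac n{256\log(mn)},\ \frac{\log\kappa}{96}\sqrt{\frac n{\log(mn)}}\right\}\right\rfloor.\tag{12}$$

**Proof.** Note that (11) implies $\eta\le1/4$, $n\ge256$ and $J\le n/2$.

*The instance.* Let $v_1,\dots,v_J$ be a uniformly random orthonormal system in $R^n$. Independently, let $i_1,\dots,i_J$ be independent and uniform in $\mathcal M$. For $0\le\lambda\le J$ put
$$D_\lambda:=\operatorname{conv}\big(B(0,1)\cup\{v_1/\eta,\dots,v_\lambda/\eta\}\big).$$
Write $x_j:=\langle v_j,x\rangle$. Put $w_0:=0$, and for $1\le j\le J$ define the affine functions
$$s_j(x):=1-\eta\sum_{l<j}x_l,\qquad w_j(x):=x_j-s_j(x),\qquad c_j:=\tfrac14\big((1+4\eta)w_{j-1}-w_j\big).$$
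Since $\|\nabla w_j\|^2\le17/16$, each link $c_j$ is $1$-Lipschitz. Take $x^0=0$, $L=1$, $R=\eta^{-1/2}$, $\hat\varepsilon=R/\kappa$, and
$$g_i(x):=\max\Big\{d(x,D_J),\ \max_{j:\,i_j=i}c_j(x)\Big\}-\hat\varepsilon ,\tag{13}$$
where $d$ denotes Euclidean distance and an empty maximum is omitted. If the distance term attains the maximum, an evaluation returns its gradient, taken to be $0$ on $D_J$. Otherwise it returns the gradient of the first maximizing link.

Let $z:=\sum_j(1-\eta)^{j-1}v_j$. Then $z\in D_J$, because $\sum_j\eta(1-\eta)^{j-1}\le1$. Also $\|z\|\le R$, and $w_j(z)=0$ for all $j$. Thus $g_i(z)=-\hat\varepsilon$ for all $i$, and Condition 1 holds with condition number $\kappa$.

We show that a deterministic method with at most $mJ/40$ evaluations succeeds on this random instance with probability at most $1/5$. The statement for randomized methods follows by averaging over their random choices.

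*A simulated run.* Run the method against the following simulation, which keeps a *level* $\lambda$, initially $0$. Suppose that $(i,x)$ is requested at level $\lambda<J$. The simulation answers as in (13), but with $D_\lambda$ in place of $D_J$ and with only the links $j\le\lambda+1$. If $i=i_{\lambda+1}$, the level then increases by one. The simulation ends if level $J$ is reached.

Fix all the vectors $v_j$ and the indices $i_1,\dots,i_\lambda$. Until it requests $i_{\lambda+1}$, the method follows at level $\lambda$ a sequence of requests that does not depend on $i_{\lambda+1}$. So level $\lambda$ is completed within $m/20$ requests with probability at most $1/20$. To reach level $J$ within the budget, at least $J/2$ levels must be completed this quickly. By Markov's inequality, this has probability at most $1/10$.

Let $x$ be a point that is requested or returned at a level $\lambda<J$, and let $p$ be its projection onto $D_\lambda$. Write
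$$x=p+d(x,D_\lambda)\,u,\qquad p=\theta b+\sum_{l\le\lambda}\theta_lv_l/\eta .$$
Here $u$ is a unit vector, or $0$ if $x=p$. Further, $\|b\|\le1$, and $\theta,\theta_1,\dots,\theta_\lambda$ are convex weights. Choose this representation by a fixed rule that uses only $x,v_1,\dots,v_\lambda$. Call $x$ *typical* if
$$|\langle v_l,u\rangle|\le\eta\quad\text{and}\quad|\langle v_l,b\rangle|\le\eta\qquad\text{for all }l>\lambda.\tag{14}$$

Given all the indices $i_j$ and the vectors $v_1,\dots,v_\lambda$, the points used at level $\lambda$ are determined. Each later $v_l$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. By the standard estimate for spherical caps [3, Lemma 2.2], each inequality in (14) fails with probability at most $2e^{-n\eta^2/4}\le2(mn)^{-4}$. There are at most $mn$ points and at most $n$ inequalities for each. Hence all points are typical, except with probability less than $1/10$.

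Thus, with probability at least $4/5$, level $J$ is not reached and all points are typical. Assume this from now on.

*The simulated answers are the true answers.* Let $x$ be a point used at level $\lambda$. If $u\ne0$, then $\langle u,p\rangle\ge1$, because $D_\lambda$ contains the unit ball. By (14), $\langle u,v_l/\eta-p\rangle\le0$ for $l>\lambda$. So $p$ is also the projection of $x$ onto $D_J$. This is trivially true when $u=0$.

For $j>\lambda$ we have
$$|p_j|\le\eta\theta,\qquad s_j(p)=\theta\Big(1-\eta\sum_{l<j}\langle v_l,b\rangle\Big)\ge\theta\,(1-\eta\sqrt J)\ge\tfrac34\theta .\tag{15}$$
For $j\ge\lambda+2$ it follows that
$$4c_j(p)=(1+3\eta)p_{j-1}-p_j-4\eta s_{j-1}(p)\le(2+3\eta)\eta\theta-3\eta\theta\le0 .$$
Therefore $c_j(x)\le\|x-p\|=d(x,D_J)$, and the omitted links do not affect the answer. The simulated run is the true run.

*The returned point is infeasible.* Suppose that the returned point $x$ lies in $Q$. Then $\|x-p\|\le\hat\varepsilon$ and $c_j(x)\le\hat\varepsilon$, so $c_j(p)\le2\hat\varepsilon$ for all $j$. Evaluate all functions at $p$ from now on, and put $\sigma:=2\hat\varepsilon/\eta$. The inequalities $c_j\le2\hat\varepsilon$ become
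$$w_j-\sigma\ge(1+4\eta)(w_{j-1}-\sigma),\qquad1\le j\le J.\tag{16}$$

Since $J>\lambda$, (15) gives $w_J\le-\frac23s_J\le0$. Reading (16) backward, we obtain $w_j<\sigma$ for all $j$. Since $s_{j+1}=(1-\eta)s_j-\eta w_j$, this implies $s_{j+1}+\sigma\ge(1-\eta)(s_j+\sigma)$, where $s_1=1$. Reading (16) forward, we obtain $w_J\ge\sigma-\sigma(1+4\eta)^J$. Altogether,
$$(1-\eta)^J\le s_J+\sigma\le\sigma-\tfrac32w_J\le\tfrac32\,\sigma(1+4\eta)^J .$$
Using $1-\eta\ge e^{-2\eta}$, we conclude that $e^{-6\eta J}\le3\eta^{-3/2}/\kappa$. This contradicts (11).

To obtain (12), take $\eta=4\sqrt{\log(mn)/n}$ and let $J$ be the integer part in (12), which we may assume positive. Then $\eta^2J\le1/16$, $4\eta^{-3/2}\le n^{3/4}\le\kappa^{3/4}$ and $e^{6\eta J}\le\kappa^{1/4}$. So (11) holds. ■

## 5 Consequences for the algorithmic problem

We return to the question of how much the choice of a control can save.

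**Corollary 17** *There is an absolute constant $C_0$ with the following property. Fix $A\ge C_0$. For all sufficiently large $n$, all $n^{C_0}\le m\le n^A$ and all $1000\le\kappa\le e^{\sqrt n}$, the number $N(m,n,\kappa)$ equals*
$$m\,\min\{\kappa^{2/3},\ \sqrt n\log\kappa\}$$
*up to a factor $(\log n)^{O(1)}$. If moreover $\kappa\ge n$, then*
$$\frac{c_A\,m\sqrt n\log\kappa}{\log n}\ \le\ N(m,n,\kappa)\ \le\ C'\,m\sqrt n\,\log\kappa\,\log n ,$$
*where $c_A>0$ depends only on $A$ and $C'$ is absolute.*

**Proof.** For $\kappa\ge n$, combine (9) and (12). If $C_0$ is large enough, the additive term in (9) is at most $m$.

Let $\kappa<n$. For the lower bound, apply Theorem 16 with
$$\eta:=\max\big\{4\sqrt{\log(mn)/n},\ (4e/\kappa)^{2/3}\big\},\qquad J:=\lfloor1/(6\eta)\rfloor .$$
For the upper bound, enlarge $R$ until $\kappa=n$. Theorem 15 then gives $O(m\sqrt n\log^2n)$ evaluations.

The other upper bound is [6, Theorem 2]. That theorem minimizes the maximum of $m$ convex $L$-Lipschitz functions, with a minimizer in $B(x^0,R)$, to accuracy $\hat\varepsilon$ with probability at least $0.99$. It uses $(m\kappa^{2/3}+\kappa^{8/3})(\log(m\kappa))^{O(1)}$ evaluations. Apply it to the functions $\max\{g_i,-\hat\varepsilon\}$, whose maximum is minimized at $z$. ■

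The upper bound also applies to minimization at high accuracy.

**Corollary 18** *Let the $g_i$ be convex and $L$-Lipschitz, and let $g:=\max_ig_i$ have a minimizer in $B(x^0,R)$, with $L$ and $R$ known. Let $0<\delta\le LR/n$ and $\kappa:=4LR/\delta$. With probability at least $3/4$, a point $x$ with $g(x)\le\min g+\delta$ can be found using $O(\log\kappa\,\log\log\kappa)$ times the number of evaluations in (9).*

**Proof.** Maintain an interval $[a,b]$ that contains $\min g$, and a point at which $g\le b$. Start with $b=g(x^0)$ and $a=b-LR$. While $b-a>\delta$, put $c:=(a+b)/2$ and apply Theorem 15 to the functions $g_i-c$ with $\hat\varepsilon=\delta/4$. Make $O(\log\log\kappa)$ independent runs, cut each off at the budget (9), and test their outputs.

If some output satisfies $g\le c$, set $b:=c$. Otherwise set $a:=c-\delta/4$. The interval shrinks to at most $3/4$ of its length, so there are $O(\log\kappa)$ stages. An update can be wrong only if Condition 1 holds and all runs of that stage fail. A union bound completes the proof. ■

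The controls that motivated [7] keep working on constraints that have been found violated. Algorithm 6 keeps working on constraints that could become violated after the next step, and it recognizes them by random testing. Two problems remain open: to reduce the additive polynomial in (9), which would extend the gain to smaller $m$, and to obtain the same number of passes with steps as cheap as subgradient projections.
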